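# The Barcodes of Compact Subsets of Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barcodes of a growing i.i.d. sample from a compactly supported distribution converge almost surely to those of the support. We determine all possible limits. For $d\ge 3$, barcodes $B_0,\dots,B_{d-1}$, with the bars of $B_0$ born at zero, belong to one compact subset of $\mathbb R^d$ if and only if two explicit series converge. The same series give the least possible diameter of such a set, up to a factor depending only on $d$. In particular, the homological degrees can be prescribed independently. In the plane the criterion holds for each degree separately, but independence fails: a set without bars in degree one satisfies an entropy inequality in degree zero.

## 1. Introduction

Persistent homology summarizes a point cloud by recording the radii at which homology classes of its thickenings appear and disappear. The result is a barcode in each degree. Kališnik, Lehn and Limic [KLL19] set up a framework for limits of such barcodes. They consider the barcode $\beta_k(K)$ of a compact set $K$ as a point of the bottleneck completion $\hat{\mathcal B}_\infty$ of the space of finite barcodes. They prove that the barcodes of an i.i.d. sample with compact support $K$ converge almost surely to $\beta_k(K)$.

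The space $\hat{\mathcal B}_\infty$ is large, and their theorem does not say which part of it is reached. This leads to the following question.

> *Which barcodes can appear in the limit when we sample points in $\mathbb R^d$?*

The answer involves two series. Let $d\ge2$ and put $n=d-1$. We write a bar as $(b,e)$, where $b$ is its birth time and $e$ its death time. A *graded barcode* is a tuple $B=(B_0,\dots,B_{d-1})$ of elements of $\hat{\mathcal B}_\infty$ in which all bars of $B_0$ are born at $0$. An example is $\beta(K)=(\beta_0(K),\dots,\beta_{d-1}(K))$. The first series runs over the bars of all degrees:
$$\mathcal L(B)=\sum_{(b,e)}e^{d}\Big(1-\frac be\Big)^{n/2}.$$

The second depends only on the set $E$ of all death times. For $F\subset(0,1]$ put
$$\gamma(F)=\sup_\nu\sum_{I:\ \nu(I)>0}|I|^{1/2}\,\nu(I)^{1-1/n},\qquad \gamma(\emptyset)=0 .$$
Here $\nu$ runs over finitely supported probability measures on $F$, and $I$ over dyadic subintervals of $(0,1]$. We set
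$$\mathcal G(B)=\sum_{r\in 2^{\mathbb Z}}r^d\,\gamma(E_r)^{n},\qquad E_r=r^{-1}E\cap(\tfrac12,1].$$

**Theorem 5.1.** *Let $d\ge3$. A graded barcode $B$ equals $\beta(K)$ for some compact $K\subset\mathbb R^d$ if and only if $\mathcal L(B)+\mathcal G(B)<\infty$. Moreover, with $C$ depending only on $d$,*
$$C^{-1}\big(\mathcal L(B)+\mathcal G(B)\big)\le\inf_{\beta(K)=B}(\operatorname{diam}K)^d\le C\big(\mathcal L(B)+\mathcal G(B)\big).$$

Every compact set is the support of a probability measure, so these are exactly the almost sure limits in [KLL19, Theorem 3.1].

For $d\ge4$, finiteness of $\mathcal G$ just says that the death times are bounded. In lower dimensions it is a real restriction. For $N\ge 2$ equally spaced death times filling $(1,2]$, the value of $\mathcal G$ has order $\sqrt N$ if $d=2$ and $\log^2N$ if $d=3$.

For an illustration of the first series, take the bars $(1,1+1/j)$, $j\ge1$, which serve in [KLL19] to show that the space of finite barcodes is incomplete. They form the degree one barcode of a compact subset of $\mathbb R^4$. They occur for no compact subset of $\mathbb R^3$.

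The criterion does not involve the degrees of the bars. Thus for $d\ge 3$ the barcode in one degree places no restriction on the others. The plane is different.

**Theorem 6.1.** *Let $d=2$.*

1. *In each single degree, the same criterion describes the barcodes of compact sets.*
2. *If $K\subset\mathbb R^2$ is compact and $\beta_1(K)$ is empty, then for every $R>0$ the $R$-neighborhood $K_R$ satisfies*
$$\sum_{(0,e)\in\beta_0(K),\ e<R}e^2\log\frac Re\ \le\ \frac12\operatorname{area}(K_R).$$

For instance, the bars $(0,1/(\sqrt j\log j))$, $j\ge2$, form the degree zero barcode of a compact planar set, but every such set also has bars in degree one.

### Related work

Without geometric restrictions, persistence modules can be realized by functions on cell complexes [Les15]. The fibers of the barcode map on finite point clouds are studied in [BHLLT24]. We know of no published description of its image on compact subsets of a fixed $\mathbb R^d$.

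Several necessary conditions are known. Power sums of bar lengths with exponent larger than $d$ are bounded in [CEHM10], and [Sch21] and [ACD24] relate such exponents to the dimension of the set. In degree zero, the bound with exponent $d$ is the classical one for minimal spanning trees. In the plane, [Gui26] bounds the total length of the degree one bars above a fixed radius.

For functions, [PPS19] bounds the total length of bars on surfaces, and [BPP+22] bounds the number of long bars by Sobolev norms in all dimensions. From [BPP+22] we take the subadditivity inequality of Section 2.1 and the idea of combining it with Mayer–Vietoris sequences over cubes.

Death times are critical values of the distance function. Ferry [Fer76] showed that these form a null set for $d\le3$ but need not do so for $d\geq4$, and Fu [Fu85] refined this. Rataj and Zajíček [RZ19] obtained sharp conditions in the plane in terms of gap sums. For $d=2$, our bound on $\mathcal G$ should be regarded as a dyadic version of theirs.

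For $d=3$, the functional $\gamma$ is known from the theory of majorizing measures. There it decides the almost everywhere convergence of orthogonal series; see [Pas10], [Bed13] and [Tal14, Chapter 13]. We do not use that theory, but Lemma 2.2(3) is a form of its basic duality.

### Outline of the article

Section 2 collects preliminary facts. Sections 3 and 4 bound $\mathcal L$ and $\mathcal G$ for an arbitrary compact set. Section 5 contains the construction. Its main difficulty is to pack features of all sizes into the optimal volume without creating any unwanted bar, in any degree or at any radius. Section 6 treats the plane, and Section 7 lists open questions.

### Notation and Conventions

Compact sets $K$ are nonempty, $d_K$ is the distance to $K$, and $K_t=\{d_K\le t\}$. Homology has coefficients in an arbitrary field. Constants $C$ depend only on $d$ unless stated otherwise, and may change from line to line. Dyadic intervals are open on the left and closed on the right. We write $\sigma_I=|I|^{1/2}$, and $|\mu|$ is the total mass of a measure $\mu$.

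## 2. From barcodes to dyadic sums

### 2.1. Barcodes and exact sequences

A point of $\hat{\mathcal B}_\infty$ is a multiset of bars $(b,e)$, with $0\le b<e<\infty$, of which only finitely many are longer than any given $\varepsilon>0$. The barcode $\beta_k(K)$ is the persistence diagram of $t\mapsto\tilde H_k(K_t)$.

The map $\beta_k$ is $1$-Lipschitz from the Hausdorff distance to the bottleneck distance [CEH07, CdSGO16], so it agrees with the extension in [KLL19]. All death times are at most $\operatorname{diam}K$, because $K_t$ is star-shaped from then on.

A monotone semialgebraic family of compact sets has finitely many bars, and such sets admit Mayer–Vietoris sequences. For a persistence module $V$ with finitely many bars, indexed by a bounded interval, let
$$\operatorname{Pers}V=\sum_{\text{bars}}(\text{length})^{n/2}.$$
Let $N_\delta$ count the bars longer than $\delta$. If $U\to V\to W$ is exact, then $N_{2\delta}(V)\le N_\delta(U)+N_\delta(W)$ by [BPP+22, Section 3]. Integrating against $\delta^{n/2-1}d\delta$ gives
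$$\operatorname{Pers}V\le2^{n/2}(\operatorname{Pers}U+\operatorname{Pers}W).\tag{1}$$

**Lemma 2.1.** *Let $S_1,\dots,S_N$ be semialgebraic families of compact sets, all decreasing in a parameter that ranges over a bounded interval. With $A$ running over nonempty subsets of $\{1,\dots,N\}$, and $C=C(d,N)$,*
$$\operatorname{Pers}H_*\Big(\bigcup_\alpha S_\alpha\Big)\le C\sum_A\operatorname{Pers}H_*\Big(\bigcap_{\alpha\in A}S_\alpha\Big),$$
$$\operatorname{Pers}H_i\Big(\bigcap_\alpha S_\alpha\Big)\le C\sum_A\operatorname{Pers}H_{i+|A|-1}\Big(\bigcup_{\alpha\in A}S_\alpha\Big).$$

*Proof.* Both follow from (1) and Mayer–Vietoris by induction on $N$. For the second, put $S'=\bigcap_{\alpha<N}S_\alpha$, use the exact sequence
$$H_{i+1}(S'\cup S_N)\to H_i(S'\cap S_N)\to H_i(S')\oplus H_i(S_N),$$
and note that $S'\cup S_N=\bigcap_{\alpha<N}(S_\alpha\cup S_N)$. For the first, exchange unions and intersections. ∎

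### 2.2. The functional $\gamma$

Let $F\subset(0,1]$ be finite and nonempty. Hölder's inequality in each generation gives
$$1\le\gamma(F)\le\sum_{l\ge0}2^{-l/2}\min(2^l,\#F)^{1/n}.$$
In particular, $\gamma$ is bounded when $n\ge3$. For equally spaced points, the uniform measure attains this bound up to a constant.

For a dyadic interval $I$ meeting $F$, define $\gamma_I$ like $\gamma(F)$, using only measures on $F\cap I$ and subintervals of $I$. Split such a measure between the two halves of $I$. Hölder's inequality and its case of equality give
$$\gamma_I=\sigma_I+\Big(\sum_{I'}\gamma_{I'}^n\Big)^{1/n},\tag{2}$$
where $I'$ runs over the halves of $I$ that meet $F$.

**Lemma 2.2.** *Let $F,F'\subset(0,1]$ be finite and nonempty.*

1. $\gamma(F\cup F')^n\le\gamma(F)^n+\gamma(F')^n$.
2. *If $\phi:F\to(0,1]$ is $1$-Lipschitz, then $\gamma(\phi(F))\le2\gamma(F)$.*
3. *There is a measure $\mu$ on $F$ with $|\mu|=\gamma(F)^n$ and*
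$$\sum_{I\ni a}\sigma_I\,\mu(I)^{-1/n}\le1\qquad\text{for all }a\in F.\tag{3}$$

*Proof.* For part 1, write $\nu$ as a mixture of measures on $F$ and $F'$. Then use subadditivity of $x^{1-1/n}$ and Hölder's inequality. For part 2, use the same subadditivity and the fact that $\phi(F\cap I)$ meets at most two dyadic intervals of length $|I|$.

For part 3, distribute the mass by the rule $\mu(I')=\mu(I)\gamma_{I'}^n/(\gamma_I-\sigma_I)^n$, which is consistent by (2). The numbers $t_I=\gamma_I\mu(I)^{-1/n}$ satisfy $t_{(0,1]}=1$ and $t_I-t_{I'}=\sigma_I\mu(I)^{-1/n}$. Hence the sum in (3) telescopes. ∎

## 3. The lengths of the bars

**Proposition 3.1.** *Every compact $K\subset\mathbb R^d$ satisfies $\mathcal L(\beta(K))\le C(\operatorname{diam}K)^d$.*

We deduce this from an estimate for functions of $n=d-1$ variables.

**Lemma 3.2.** *Let $\Omega\subset\mathbb R^n$ be compact and convex, of diameter at most $\Lambda$. Let $f:\Omega\to[-\Lambda,\Lambda]$ be continuous and semialgebraic, with $f+\Lambda|x|^2$ convex. Then the module $H_*(\{f\le t\})$, $|t|\le\Lambda$, has $\operatorname{Pers}\le C(n,\Lambda)$.*

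*Proof.* Constants in this proof may depend on $\Lambda$.

*Smoothing.* Consider the Moreau envelope
$$h(x)=\min_{y\in\Omega}\big(f(y)+2\Lambda|x-y|^2\big).$$
By strong convexity, the minimizer $y(x)$ is unique and Lipschitz. So $\nabla h=4\Lambda(x-y(x))$ is Lipschitz. On the segment $[x,y(x)]$ we have $h\le h(x)$. If $x\in\Omega$, convexity also gives $f\le f(x)$ there. Thus $y(\cdot)$ is a homotopy inverse of the inclusion $\{f\le t\}\subset\{h\le t\}$, and we may replace $f$ by $h$.

After rescaling, $\nabla h$ is $1$-Lipschitz and all sublevel sets under consideration lie in $Q_0=[0,1]^n$.

*The case $n=1$.* Let $\Delta_j>0$ be the differences of height between successive local extrema of $h$. Each is at most the squared distance between the two extrema, so $\sum\sqrt{\Delta_j}\le C$. All bars but one arise by repeatedly cancelling a smallest $\Delta_j$. This produces a bar of length $\Delta_j$. It replaces $\Delta_{j-1},\Delta_j,\Delta_{j+1}$ by $\Delta_{j-1}-\Delta_j+\Delta_{j+1}$, or deletes two terms at an end of the list. In either case $\sum\sqrt{\Delta_i}$ drops by at least $\sqrt{\Delta_j}$, which proves the claim.

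*The case $n\ge2$.* Write $\ell_Q$ for the side of a dyadic cube $Q\subset Q_0$, and $h_Q$ for the mean of $h$ on $Q$. Call $Q$ *flat* if $\min_Q|\nabla h|\le7\sqrt n\,\ell_Q$. On a flat cube, $|\nabla h|\le8\sqrt n\,\ell_Q$. Summing a geometric series at each point gives
$$\sum_{Q\text{ flat}}w_Q\le C,\qquad\text{where } w_Q=\ell_Q^{-1}\int_Q|\nabla h| .\tag{4}$$

Fix $s=2^{-l}\le 1$. Starting from $Q_0$, keep subdividing the flat cubes of side greater than $s$. For each cube $Q$ of the final partition and each $x\in Q$,
$$|h(x)-h_Q|\le\tfrac16|\nabla h(x)|^2+\varepsilon,\qquad\varepsilon=8ns^2.\tag{5}$$
Indeed, if $Q$ is flat, its oscillation is at most $\varepsilon$. Otherwise its oscillation is at most $(\frac17+\frac1{49})|\nabla h(x)|^2$.

Let $X^t$ be the union of the closed cubes of this partition with $h_Q\le t$. The map $\Psi(x)=x-\frac12\nabla h(x)$ satisfies
$$h(\Psi x)\le h(x)-\tfrac38|\nabla h(x)|^2,\qquad|\nabla h(\Psi x)|\le\tfrac32|\nabla h(x)|.$$
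By (5), it maps $\{h\le t-\varepsilon\}$ into $X^t$, and $X^t$ into $\{h\le t+\varepsilon\}$. The composite is homotopic to the inclusion, since $h\le h(x)$ on $[x,\Psi x]$. Hence at most $\dim H_*(X^t)$ bars contain $[t-\varepsilon,t+\varepsilon]$.

We can build $X^t$ from $Q_0$ or $\emptyset$ by going through the cubes of the subdivision process in order of decreasing size. A cube $Q$ with parent $\hat Q$ has to be added or deleted only if $t$ lies between $h_Q$ and $h_{\hat Q}$. Such a step changes at most $3^n$ cells of a cubical complex of mesh $\ell_Q$, so it changes $\dim H_*$ by at most $3^n$. The Poincaré inequality gives $|h_Q-h_{\hat Q}|\le C\ell_{\hat Q}^{2-n}w_{\hat Q}$. Integrating over $t$, we obtain
$$\sum_{\text{bars}}(\text{length}-16ns^2)_+\le C+C\sum_{Q\text{ flat},\ \ell_Q>s}\ell_Q^{2-n}w_Q .$$

If $n=2$, let $s\to0$ and use (4). If $n\ge3$, multiply by $s^{n-2}$ and sum over all dyadic $s\le1$. The right side is then bounded by (4), and the left side is at least $C^{-1}\operatorname{Pers}$. ∎

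The next lemma explains why a distance function in $\mathbb R^d$ behaves like a function of $d-1$ variables.

**Lemma 3.3.** *There is $c=c(d)\in(0,\frac12]$ with the following property. Let $D\subset\mathbb R^d$ be a closed axis-parallel box, possibly degenerate, of diameter at most $c$. Let $P$ be a finite set with $d_P\ge\frac12$ on $D$. Then the module $H_*(D\cap\{d_P\ge t\})$, $t\in[1,4]$, has $\operatorname{Pers}\le C$.*

*Proof.* We may delete the points of $P$ at distance more than $4$ from $D$, and assume that some point remains. Choose $\theta=\theta(d)>0$ such that for any $2d$ unit vectors, some unit vector has scalar product at least $3\theta$ in absolute value with each of them.

If $c$ is small, we can split $P$ into at most $C$ classes $P_\alpha$, with unit vectors $v_\alpha$, such that
$$\Big|\frac{p-x}{|p-x|}-v_\alpha\Big|\le\theta\qquad(p\in P_\alpha,\ x\in D).$$
Our family is the intersection of the families $D\cap\{d_{P_\alpha}\ge t\}$. Apply the second inequality of Lemma 2.1. Terms with $|A|>d$ vanish, because compact semialgebraic subsets of $\mathbb R^d$ have no homology in degrees $\ge d$. Applying the first inequality to the remaining terms, we reduce to the case of at most $d$ classes.

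Choose a unit vector $u$ as above for the $v_\alpha$ and the $d$ coordinate vectors. Let $\pi$ be the projection onto $u^\perp$. Each function $|x-p|$ is strictly monotone along the fibers of $\pi|_D$. So on the fiber over $y$, the superlevel sets of $d_P$ are intervals, and $d_P$ has a unique maximizer $m(y)$.

We claim that $m$ is $C$-Lipschitz. It suffices to rule out two maximizers $x\ne x'$ for which $\omega=(x'-x)/|x'-x|$ satisfies $|\omega-u|<\theta$. In that situation the coordinates of $u$ have the same signs as those of $x'-x$, so $x+\varepsilon u\in D$ for small $\varepsilon>0$. By maximality, some nearest point $p\in P$ of $x$ has $\langle u,p-x\rangle>0$. Then $\langle\omega,p-z\rangle>0$ for all $z\in D$, and therefore
$$d_P(x')\le|x'-p|<|x-p|=d_P(x).$$
The same argument at $x'$ with $-u$ gives the opposite inequality. This proves the claim.

Put $g=d_P^2\circ m$ on $\pi(D)$. Sliding along fibers retracts $D\cap\{d_P\ge t\}$ onto a copy of $\{g\ge t^2\}$. Since $d_P^2-|x|^2$ is concave,
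$$g\Big(\frac{y+y'}2\Big)\ge\frac{g(y)+g(y')}2-\frac{|m(y)-m(y')|^2}4 .$$
Thus $-g+C|y|^2$ is convex, and Lemma 3.2 applies to $-g$. ∎

*Proof of Proposition 3.1.* First let $P$ be finite. Take a grid of closed cubes of diameter $c$, and call a cube *relevant* if it meets $\{1\le d_P\le4\}$. The number $N\ge 1$ of relevant cubes is at most $C\operatorname{vol}\{\frac12\le d_P\le5\}$.

Let $X\subset\mathbb R^d\cup\{\infty\}$ consist of $\infty$ and all cubes on which $d_P>4$. It meets the union of the other cubes in a subcomplex of the relevant cubes. By Mayer–Vietoris in the sphere, $\dim H_*(X)\le CN$.

Color the relevant cubes with $2^d$ colors so that cubes of the same color are disjoint. For $t\in[1,4]$, the set $\{d_P\ge t\}\cup\{\infty\}$ is the union of $X$ and its parts in the $2^d$ color classes. Apply the first inequality of Lemma 2.1. An intersection involving $X$ does not depend on $t$ and has total Betti number at most $CN$. Every other intersection is a disjoint union of at most $CN$ families as in Lemma 3.3. Hence the whole family has $\operatorname{Pers}\le CN$.

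By Alexander duality, the same bound holds for the bars of $P$ truncated to $[1,4]$. A bar dying in $(2,4)$ keeps at least half of its length under this truncation. After scaling, we get for every $r>0$
$$\sum_{2r<e<4r}e^d(1-b/e)^{n/2}\le C\operatorname{vol}\{r/2\le d_P\le5r\}.$$
Let $P$ converge to $K$ in the Hausdorff distance. By stability, the inequality holds for $K$. Now sum over the powers $r$ of $\sqrt2$ below $\operatorname{diam}K$. The sets on the right have bounded overlap and lie in a ball of radius $6\operatorname{diam}K$. ∎

## 4. The death times

**Proposition 4.1.** *Every compact $K\subset\mathbb R^d$ satisfies $\mathcal G(\beta(K))\le C(\operatorname{diam}K)^d$.*

Again we reduce to a statement in dimension $n$.

**Lemma 4.2.** *Let $F\subset(0,1]$ be finite. Suppose that there are points $x_a$, $a\in F$, in the unit ball of $\mathbb R^n$ with $|a-a'|\le|x_a-x_{a'}|^2$. Then $\gamma(F)\le C$.*

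*Proof.* Put
$$\delta(x)=\min_a|x-x_a|,\qquad h(x)=\max_a\big(a-4|x-x_a|^2\big).$$
The hypothesis gives $a'-a\le2|x-x_a|^2+2|x-x_{a'}|^2$. It follows that $|h(x)-a|\le4|x-x_a|^2$ for all $a$. It also follows that an index $a'$ attaining the maximum satisfies $|x-x_{a'}|^2\le3\delta(x)^2$. Hence $|\nabla h|\le14\delta$ almost everywhere.

All dyadic intervals in this proof meet $F$. Define
$$\rho_I=\frac{\max(\operatorname{dist}(h,I),\delta^2)}{|I|},\qquad U_I=\{\rho_I\le1\},$$
$$y_I=\frac1{\sigma_I}\int_{\{\rho_I\le2\}}\delta,\qquad Y_I=\sum_{J\subset I}y_J .$$
If $J\subsetneq I$, then $\{\rho_J\le2\}\subset U_I$. A point lies in boundedly many sets $\{\rho_J\le2\}$ of each generation, and there $\delta\le\sqrt2\sigma_J$. Summing a geometric series gives
$$Y_I-y_I\le C\operatorname{vol}U_I,\qquad Y_{(0,1]}\le C.$$

The Sobolev inequality $\|u\|_{n/(n-1)}\le C\|\nabla u\|_1$, applied to $u=\min(1,(2-\rho_I)_+)$, yields
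$$\sigma_I(\operatorname{vol}U_I)^{1-1/n}\le Cy_I .$$
For $a\in F\cap I$, the set $U_I$ contains the ball of radius $\sigma_I/2$ about $x_a$. So $\sigma_I^n\le Cy_I$, that is, $\sigma_Iy_I^{1-1/n}\le Cy_I$. Together these estimates give $\sigma_IY_I^{1-1/n}\le Cy_I$. By concavity,
$$\sigma_I\le C_1\big(Y_I^{1/n}-(Y_I-y_I)^{1/n}\big).$$

Thus the numbers $g_I=C_1Y_I^{1/n}$ satisfy (2) with $\ge$ in place of equality. If $I$ contains just one point of $F$, iteration gives $g_I\ge\gamma_I$. Induction towards larger intervals gives the same for all $I$. Hence $\gamma(F)\le g_{(0,1]}\le C$. ∎

*Proof of Proposition 4.1.* A point $z\notin K$ is *critical* if it is a convex combination of its nearest points in $K$. The critical values of $d_K$ form a closed subset of $(0,\infty)$. Over an interval without critical values, the inclusions between the sets $K_t$ are homotopy equivalences [Gro93]. So every death time is a critical value.

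Averaging $|x-p|^2$ over the nearest points $p$ of a critical point $z$ gives the inequality, going back to [Fer76],
$$d_K(x)^2\le d_K(z)^2+|x-z|^2\qquad(x\in\mathbb R^d).\tag{6}$$

Let $F\subset E_1$ be finite. For $a\in F$, choose a critical point $z_a$ with value $a$ and a nearest point $p_a\in K$. Take a grid of cubes of diameter $1/20$, and sort the elements of $F$ by the pair of cubes containing $z_a$ and $p_a$. There are at most $C\operatorname{vol}\{\frac14\le d_K\le2\}$ classes.

Fix a class and a member $a_0$, and put $v=p_{a_0}-z_{a_0}$. For $a,a'$ in the class, (6) gives
$$|a-a'|\le|a^2-a'^2|\le|z_a-z_{a'}|^2.$$
Expanding $a'^2\le|z_{a'}-p_a|^2$ then gives $\langle z_{a'}-z_a,p_a-z_a\rangle\le|z_a-z_{a'}|^2$. Since $|p_a-z_a-v|\le\frac1{10}$, and since $a$ and $a'$ can be exchanged,
$$|\langle z_{a'}-z_a,v\rangle|\le\tfrac3{20}|z_a-z_{a'}|.$$
As $|v|>\frac12$, the projections of the points $2(z_a-z_{a_0})$ to $v^\perp$ satisfy the hypothesis of Lemma 4.2.

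By Lemma 2.2(1) and scaling,
$$r^d\gamma(E_r)^n\le C\operatorname{vol}\{r/4\le d_K\le2r\}.$$
Sum this over the dyadic $r<2\operatorname{diam}K$. ∎

## 5. Compact sets with prescribed barcodes

**Theorem 5.1.** *Let $d\ge3$. A graded barcode $B$ equals $\beta(K)$ for some compact $K\subset\mathbb R^d$ if and only if $\mathcal L(B)+\mathcal G(B)<\infty$. In that case, the infimum of $(\operatorname{diam}K)^d$ over all such $K$ is within a factor $C$ of $\mathcal L(B)+\mathcal G(B)$.*

Sections 3 and 4 prove one direction. For the other, we realize small groups of bars in separate layers and stack them. Sections 5.1 and 5.2 are valid for all $d\ge2$.

### 5.1. Layers

Let $\Omega\subset\mathbb R^n$ be a closed cube. A *layer over $\Omega$* of thickness $|J|$ is a compact semialgebraic set $K$ with
$$\Omega\times\partial J\subset K\subset\Omega\times J,$$
where $J$ is a compact interval.

**Lemma 5.2.** *If two layers over $\Omega$ are placed one directly on top of the other, their union is a layer. Its graded barcode is the union of their graded barcodes.*

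*Proof.* The $t$-neighborhoods of the two layers intersect in the $t$-neighborhood of the common face, which is convex. Apply Mayer–Vietoris. ∎

A *weighted family* is a finite family of compact semialgebraic sets $X\subset\mathbb R^n$ with weights $w_X\in[0,1]$, at least one of which is $0$. At time $\tau\ge0$, the *thickening* of $X$ is $X_{\sqrt{\tau-w_X}}$ if $\tau\ge w_X$, and is empty otherwise. Let $A(\tau)$ be the union of the thickenings.

**Lemma 5.3.** *For a weighted family contained in $\Omega$, there is a layer $K$ over $\Omega$ of thickness $2$ such that $\tilde H_k(K_t)\cong\tilde H_{k-1}(A(t^2))$ naturally for $t<1$, and $\tilde H_*(K_t)=0$ for $t\ge1$.*

*Proof.* Take
$$K=(\Omega\times\{\pm1\})\cup\bigcup_XX\times\{y:\sqrt{w_X}\le|y|\le1\}.$$
The two sets $K_t\cap\{\pm y\ge0\}$ deform vertically onto $\Omega_t\times\{\pm1\}$, so they are contractible. For $t<1$, their intersection is $A(t^2)\neq\emptyset$. For $t\ge1$, it contains $\Omega$ and is a union of balls centered in $\Omega$, so it deforms onto $\Omega$ by nearest point projection. Apply Mayer–Vietoris. ∎

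### 5.2. Positive degrees

In the next lemma, $I_0$ is either $(0,1]$ or $(-\frac13,\frac23]$. The *nodes* are $I_0$ and the intervals obtained from it by repeated halving. We write a node as $I=(I^-,I^+]$.

**Lemma 5.4.** *Consider a nonempty finite family of bars $(b_i,e_i)$ with degrees $k_i\in\{1,\dots,n\}$, and put $s_i=\sqrt{e_i^2-b_i^2}$. Suppose that:*

- *each $[b_i^2,e_i^2]$ lies in a node $I(i)$ with $|I(i)|\le6s_i^2$;*
- *$\mu$ is a measure on $F=\{e_i^2\}$ satisfying (3), with the sum taken over nodes.*

*Then there is a weighted family in a cube of side $C(|\mu|+\sum s_i^n)^{1/n}$ for which the bars of $\tilde H_*(A(\tau))$ are exactly the $(b_i^2,e_i^2)$, in degrees $k_i-1$.*

Note that (3) implies $|\mu|\ge1$.

*Proof for $n=1$.* Order the bars so that $e_1\le e_2\le\cdots$, and put $e_0=0$. Start with the point $z_0=0$, of weight $0$. Let $\rho_i(\tau)$ denote the right end of the union of the thickenings of $z_0,\dots,z_i$. Define successively $z_i=\rho_{i-1}(e_i^2)+s_i$, with weight $b_i^2$.

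Before time $e_i^2$, the thickening of $z_i$ is disjoint from those of all earlier and all later points. At time $e_i^2$ it joins the component of $z_0$. So the barcode is the required one. Furthermore,
$$\rho_i(e_i^2)\le\rho_{i-1}(e_{i-1}^2)+\sqrt{e_i^2-e_{i-1}^2}+2s_i .$$
Assign to each pair of consecutive points of $F$ the smallest node containing both. Different pairs receive different nodes. Hence
$$\sum_{i\ge2}\sqrt{e_i^2-e_{i-1}^2}\le\sum_{I\cap F\ne\emptyset}\sigma_I=\int\sum_{I\ni a}\frac{\sigma_I}{\mu(I)}\,d\mu(a)\le|\mu|,$$
which gives the bound on the size. ∎

*Proof for $n\ge2$.* Each bar will come from a sphere of radius $s_i$ and weight $b_i^2$. We connect the spheres to a star-shaped set, and absorb them into it before their thickenings can collide.

*Step 1: allocating space.* Let $\mathcal T$ be the finite tree consisting of the nodes $I(i)$ and their ancestors. Put
$$N_I=\#\{i:I(i)=I\},\qquad v_I=\mu(I)+\sum_{J\subset I}N_J\sigma_J^n .$$
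We construct axis-parallel boxes $R_I\supset G_I$ for $I\in\mathcal T$. We start with a cube $R_{I_0}=[0,L]^n$ of volume $2\cdot120^nv_{I_0}$. Thus $1\le L^n\le C(|\mu|+\sum s_i^n)$.

A *cut at $I$* removes from a box a slab of width $30\sigma_I$ perpendicular to a longest side. This leaves a lower and an upper box, and we can prescribe the ratio of their volumes.

Give $R_I$ the *load* $v_I$. Cut it into a lower box with load $v_I-N_I\sigma_I^n$ and an upper box $G_I$ with load $N_I\sigma_I^n$, with volumes proportional to the loads. Let $c(I)$ be the coordinate direction of this cut.

If $I$ has two children $I'<I''$ in $\mathcal T$, cut the lower box again. The lower part is $R_{I'}$ and the upper part is $R_{I''}$, with volumes in the ratio $v_{I'}:v_{I''}$. A single child receives the whole lower box. In both cases the loads of the children add up to at most the load of that box.

We check that the ratio of volume to load never falls below $120^n$. A box that is cut at $I$ has load at least $\mu(I)$. By induction, its longest side is at least $120\mu(I)^{1/n}$. So the cut removes at most the fraction $\frac14\sigma_I\mu(I)^{-1/n}$ of its volume. There are at most two cuts at each node. By (3), these fractions add up to at most $\frac12$ along every branch, which proves the claim.

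In particular, $\operatorname{vol}G_I\ge N_I(30\sigma_I)^n$. We can therefore choose distinct points $z_i\in G_I$, for the indices with $I(i)=I$, in an axis-parallel lattice of mesh $30\sigma_I$.

*Step 2: the weighted family.* Let $p_I$ and $q_I$ be the lowest and the highest corner of $R_I$. Put $o=(-30,\dots,-30)$, and let $[o,x]$ denote the box with corners $o$ and $x$.

Fix $I\in\mathcal T$, and write $\sigma=\sigma_I$ and $c=c(I)$. Choose a coordinate $c'=c'(I)\ne c$, and let $\mathbf u_c,\mathbf u_{c'}$ be the corresponding unit vectors. The following sets belong to $I$.

- The *floor* is $[o,x]$, where $x$ is $q_I$ with its $c'$-coordinate replaced by $p_{I,c'}-10\sigma$. Its weight is $\max(I^-,0)$.
- The *posts* are the segments from the points $z_i$ to the floor, in direction $-\mathbf u_{c'}$. Segments on the same line are merged into one post. Their weight is $\max(I^-,0)$.
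- The *stalk* of $i$ is the segment from $z_i$ to $z_i+3\sigma\mathbf u_c$. Its weight is $b_i^2$.
- The *head* $\Sigma_i$ is a round $(k_i-1)$-sphere of radius $s_i$, with center $z_i+(3\sigma+s_i)\mathbf u_c$, passing through the end of the stalk. Its weight is $b_i^2$.
- The *lid* is $[o,q_I+10\sigma(1,\dots,1)]$. Its weight is $I^+$.

All these sets lie in $[-30,L+30]^n$, and the floor of $I_0$ has weight $0$.

*Step 3: different nodes do not interfere.* Fix $\tau\ge0$. Let $S$ be the union of the thickened floors and lids. It is star-shaped about $o$. Let $C_I$ be the union of the thickened posts, stalks and heads of $I$.

If $\tau<I^-$, all thickenings belonging to $I$ are empty. If $\tau\ge I^+$, then $C_I\subset S$. Indeed, the lid contains the $\sigma_I$-neighborhood of every post, stalk and head of $I$, and the radii of thickening differ by at most $\sigma_I$.

Thus $A(\tau)$ is the union of $S$ and the sets $C_I$ of the *active* nodes, meaning those with $I^-\le\tau<I^+$. For active $I$, the radii are at most $\sigma_I$. So every point of $C_I$ is at least $p_I-11\sigma_I$ in each coordinate.

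We claim that for active $I$, the set $C_I$ meets no thickening belonging to another node $J$. There are four cases.

1. *$J$ lies to the right of $I$.* Then its thickenings are empty.
2. *$J$ lies to the left of $I$.* Let $H$ be their smallest common ancestor. The radii for $J$ are at most $\sigma_H$, so its thickenings lie below $q_J+11\sigma_H$ in each coordinate. The second cut at $H$ has width $30\sigma_H$ and separates them from $C_I$.
3. *$J\subsetneq I$.* The thickenings for $J$ lie below $q_J+11\sigma_I$. In the coordinate $c(I)$, the set $C_I$ extends at most $\sigma_I$ below $G_I$. The first cut at $I$ separates them.
4. *$J\supsetneq I$.* Then $J$ is active, so its thickened lid is empty. Case 3, with the roles exchanged, gives $C_J\cap C_I=\emptyset$. In the coordinate $c'(J)$, the thickened floor of $J$ lies below $p_J-9\sigma_J$. It misses $C_I$ because $11\sigma_I\le11\sigma_J/\sqrt2<9\sigma_J$.

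*Step 4: the homology.* We build $A(\tau)$ from $S$ by adding the thickenings of the active nodes.

The thickened posts are convex and pairwise disjoint. By Step 3, each meets $S$ only in the thickened floor of its own node, and hence in a nonempty convex set. Adding them keeps the space acyclic.

The thickened stalk and head of $i$ lie within distance $6\sigma$ of $z_i$. So they miss the thickened floor, the other thickened posts, and the other thickened stalks and heads. A nonempty thickened stalk meets its own thickened post in a nonempty convex set. Adding the stalks therefore keeps the space acyclic.

The head has distance at least $3\sigma$ from its own post. So its thickening meets the space built so far only in the thickened stalk. We claim that this intersection is star-shaped about the end $\zeta$ of the stalk. In the half-space $\{x_c\ge\zeta_c\}$, it is a half-ball centered at $\zeta$. In the opposite half-space, the distance to $\Sigma_i$ equals the distance to its convex hull. There the intersection is convex and contains $\zeta$.

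By Mayer–Vietoris, the inclusions identify $\tilde H_*(A(\tau))$ with the direct sum of the reduced homologies of the nonempty thickened heads of active nodes.

The thickening of $\Sigma_i$ deforms onto $\Sigma_i$ when $b_i^2\le\tau<e_i^2$, and $I(i)$ is active at these times. For $\tau\ge e_i^2$, it is star-shaped about the center of $\Sigma_i$. Hence the classes $[\Sigma_i]$ with $b_i^2\le\tau<e_i^2$ form a basis of $\tilde H_*(A(\tau))$, and $[\Sigma_i]$ vanishes from time $e_i^2$ on. This is the required decomposition. ∎

**Proposition 5.5.** *Let $B$ be a finite graded barcode with $B_0=\emptyset$, and let $D^d\ge\mathcal L(B)+\mathcal G(B)$. Over every cube of side at least $CD$, there is a layer of thickness at most $CD$ with graded barcode $B$.*

*Proof.* Fix $r\in2^{\mathbb Z}$ with $E_r\ne\emptyset$. Then $\Lambda=D/r\ge1$. Take the bars dying in $(r/2,r]$ and scale them by $1/(2r)$, so that $[b_i^2,e_i^2]\subset[0,\frac14]$.

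We first use the one-third trick from harmonic analysis. Choose $l\ge0$ with $2^{-l}/6\le s_i^2<2^{-l}/3$. The grids $2^{-l}\mathbb Z$ and $2^{-l}\mathbb Z-\frac13$ have distance $2^{-l}/3$, so $[b_i^2,e_i^2]$ misses one of them. The bars therefore split into two families, each satisfying the first hypothesis of Lemma 5.4 for one choice of $I_0$.

Consider one family. By parts 2 and 3 of Lemma 2.2, its squared death times carry a measure $\mu$ satisfying (3), with $|\mu|\le2^n\gamma(E_r)^n$. Put $W_r=|\mu|+\sum s_i^n$. Summing over both families and all $r$, we have
$$\sum r^dW_r\le CD^d.$$

Next we split the family into groups that fit into a cube of side $C\Lambda$. Give bar $i$ the cost $s_i^n$. For each squared death time $a$, add $\mu(\{a\})$ to the cost of one bar with $e_i^2=a$. Go through the bars in order of death, and close a group as soon as its cost reaches $\Lambda^n$. This gives at most $1+W_r/\Lambda^n$ groups.

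Let $a'\le a''$ be the extreme squared death times of a group. Then $\mu((a',a''))\le\Lambda^n$, and $\sum s_i^n\le\Lambda^n+1$ over the group. Put
$$\mu'=5^n\big(\mu|_{(a',a'')}+\delta_{a'}+\delta_{a''}\big).$$
A node meeting $[a',a'']$ either lies in $(a',a'')$ or contains $a'$ or $a''$. Since $1+\sum_{l\ge0}2^{-l/2}<5$, the measure $\mu'$ satisfies (3) for the group.

Apply Lemmas 5.4 and 5.3, and undo the scaling. Each group is realized by a layer of thickness $4r$ over any cube of side at least $CD$. Stack all these layers using Lemma 5.2. The total thickness is at most
$$\sum4r\big(1+W_rr^n/D^n\big)\le CD.\qquad∎$$

### 5.3. Degree zero

An isolated point in a closed cavity gives a bar in degree zero, but the cavity gives a bar in degree $d-1$. We avoid this by using open tunnels and placing the points near their edges. This is where $d\ge3$ is needed.

**Proposition 5.6.** *Let $d\ge3$, let $e_1,\dots,e_N>0$, and let $D^d\ge\sum e_i^d$. For every $L\ge CD$ there is a layer over $[0,L]^n$, of thickness $L$, whose only bars are the $(0,e_i)$ in degree zero.*

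*Proof.* For $r\in2^{\mathbb Z}$, let $N_r$ count the $e_i$ in $(r/2,r]$. We consider only those $r$ with $N_r>0$, so $r<2D$.

A *column of size $r$* is a set $[0,L]\times Q$, where $Q\subset[0,L]^n$ is a cube of side $200r$. It contains at least $L/(400r)$ cubes of side $200r$ with disjoint interiors, which we call *chambers*. To give every bar its own chamber, we need at most $1+400rN_r/L$ columns of size $r$.

The cross-sections of these columns have total volume at most $C(D^n+D^d/L)$. This is at most $(L/2)^n$ when $L/D$ is large. The ratios of their sides are powers of two, so they can be packed into $[0,L]^n$ with disjoint interiors, largest first.

From each column remove the tunnel $(0,L]\times Q'$, where $Q'$ is the open cube of side $100r$ concentric with $Q$. Let $W$ be what remains of $[0,L]^d$. It is a layer. Each $W_t$ deforms along the first coordinate onto its convex section $\{x_1=0\}$, so it is contractible.

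Consider the chamber of a bar $(0,e)$. Choose coordinates in which it is $[-100r,100r]\times[-50r,150r]^n$, so that $Q'=(0,100r)^n$. Put
$$p=(0,\,2e,\,4e,\,50r,\dots,50r).$$
Let $K$ consist of $W$ and all these points.

On the ball of radius $12r$ about $p$, we have $d_W(x)=\min(x_2,x_3)_+$. Let $V_p=\{x:|x-p|\le d_W(x)\}$. This set is convex, being an intersection of half-spaces. If $x=p+v$ lies in $V_p$ and in that ball, then
$$2|v|\le v_2+v_3+6e\le\sqrt2|v|+6r,$$
so $|v|<11r$. By convexity, all of $V_p$ lies in the ball. In particular, the sets $V_p$ are pairwise disjoint.

Thus $K_t$ is the union of $W_t$ and the disjoint convex sets $U_p=V_p\cap\{|x-p|\le t\}$, and
$$U_p\cap W_t=(U_p\cap\{x_2\le t\})\cup(U_p\cap\{x_3\le t\}).$$
For $t<e$, both pieces are empty. For $t\ge e$, the first contains $p-e\mathbf u_2$. The second is empty for $t<2e$, and for $t\ge2e$ both contain $p-2e\mathbf u_3$.

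So $U_p$ is a separate component for $t<e$, and it is attached to $W_t$ along a contractible set for all $t\ge e$. Mayer–Vietoris gives the claim. ∎

### 5.4. Passing to the limit

*Proof of Theorem 5.1.* Necessity and the lower bound for the diameter are Propositions 3.1 and 4.1.

Conversely, let $D^d=\mathcal L(B)+\mathcal G(B)<\infty$. If $B$ is empty, take a point. If $B$ is finite, stack the layers from Propositions 5.5 and 5.6 over a common cube. This realizes $B$ inside a cube of side $CD$.

In general, let $B^{(j)}$ consist of the bars of $B$ longer than $1/j$. Both $\mathcal L$ and $\mathcal G$ are monotone under inclusion. So the $B^{(j)}$ are realized by compact sets $K^{(j)}$ in one cube of side $CD$. A subsequence converges in the Hausdorff distance to a compact set $K$. By stability, $\beta(K)=\lim B^{(j)}=B$. ∎

**Corollary 5.7.** *Let $d\ge3$, and let $K^0,\dots,K^{d-1}\subset\mathbb R^d$ be compact sets of diameter at most $1$. For each $k$, choose any submultiset $B_k\subset\beta_k(K^k)$. Then there is a distribution on $\mathbb R^d$, with support of diameter at most $C$, whose i.i.d. samples $P_N$ satisfy $\beta_k(P_N)\to B_k$ almost surely for all $k$.*

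*Proof.* By Propositions 3.1 and 4.1 and Lemma 2.2(1), we have $\mathcal L(B)+\mathcal G(B)\le C$. Realize $B$ by Theorem 5.1, and take a probability measure with that support. Then apply [KLL19, Theorem 3.1]. ∎

## 6. Barcodes in the plane

**Theorem 6.1.** *Let $d=2$.*

1. *Let $k\in\{0,1\}$, and let $B$ be a graded barcode concentrated in degree $k$. There is a compact $K\subset\mathbb R^2$ with $\beta_k(K)=B_k$ if and only if $\mathcal L(B)+\mathcal G(B)<\infty$.*
2. *If $K\subset\mathbb R^2$ is compact and $\beta_1(K)=\emptyset$, then for every $R>0$*
$$\sum_{(0,e)\in\beta_0(K),\ e<R}e^2\log\frac Re\le\frac12\operatorname{area}(K_R).$$

*Proof of part 1.* Necessity was proved in Sections 3 and 4. As in Section 5.4, it suffices to realize finite barcodes in a square of controlled size. For $k=1$ this is Proposition 5.5. For $k=0$, remove well separated open discs of radii $2e_i$ from the interior of a square of side $C(\sum e_i^2)^{1/2}$, and put back their centers. ∎

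*Proof of part 2.* Fix $0<\eta<R/2$. Let $P$ be a finite set in general position at Hausdorff distance at most $\varepsilon$ from $K$. The notation $o(1)$ refers to $\varepsilon\to0$.

By stability, the bars of $\beta_1(P)$ have length at most $2\varepsilon$. By Proposition 3.1, the sum of $\sqrt{e-b}$ over those with $e>\eta$ stays bounded. Hence
$$\sum_{(b,e)\in\beta_1(P),\ e>\eta}(e-b)=o(1).\tag{7}$$

For a Delaunay edge $uv$ of $P$, let $V_{uv}$ be the dual Voronoi edge. Define
$$\Phi(t)=\sum_{uv}|u-v|^2\,\#\big(V_{uv}\cap\{d_P=t\}\big).$$

*Upper bound.* Nonzero terms have $|u-v|\le2t$, and $d_P$ is $1$-Lipschitz. Therefore
$$\int_0^R\Phi(t)\frac{dt}t\le2\sum_{uv}|u-v|\operatorname{length}(V_{uv}\cap P_R)\le4\operatorname{area}(P_R).\tag{8}$$
For the last step, consider the triangles with base $V_{uv}\cap P_R$ and apex $u$ or $v$. They have height $|u-v|/2$, lie in $P_R$, and have disjoint interiors.

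*The jumps of $\Phi$.* The step function $\Phi$ has three kinds of jumps. Their effects on homology are standard; see [BE17].

1. A Voronoi edge $V_{uv}$ contains the midpoint of $uv$, and $t=|u-v|/2$. Then $\Phi$ increases by $8t^2$. These events are the deaths in degree zero and the births in degree one.
2. The number $t$ is the circumradius of an obtuse Delaunay triangle. The terms of its two shorter sides are replaced by the term of its longest side. So $\Phi$ increases, and the homology does not change.
3. The number $t$ is the circumradius of an acute Delaunay triangle $T$, with angles $\alpha_1\le\alpha_2\le\alpha_3$. Then $\Phi$ decreases by the sum of the squared sides, which is
$$8t^2(1+\cos\alpha_1\cos\alpha_2\cos\alpha_3)\le8t^2+4\operatorname{area}(T)\cot\alpha_3 .$$
These events are the deaths in degree one.

The inequality in the third case uses $\cos\alpha_1\cos\alpha_2\le\sin\alpha_1\sin\alpha_2$ and $\operatorname{area}(T)=2t^2\sin\alpha_1\sin\alpha_2\sin\alpha_3$.

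In that case, $\partial T$ lies in $P_{t\sin\alpha_3}$ and winds around the circumcenter, which stays uncovered until time $t$. So $t(1-\sin\alpha_3)\le2\varepsilon$. Hence $\cot\alpha_3=o(1)$, uniformly for $t>\eta$. The triangles have bounded total area, so the terms $4\operatorname{area}(T)\cot\alpha_3$ with $t>\eta$ add up to $o(1)$.

*Lower bound.* By (7), for small $\varepsilon$ there is $t_0\in(\eta,2\eta)$ that is not a jump and lies in no bar of $\beta_1(P)$. Every degree one bar dying after $t_0$ is then born after $t_0$. Its loss $8e^2$ is offset by the earlier gain $8b^2$, with total error $o(1)$ by (7). Since $\Phi(t_0)\ge0$,
$$\Phi(t)\ge8\sum_{(0,e)\in\beta_0(P),\ 2\eta<e<t}e^2-o(1),$$
uniformly for $t\in[2\eta,R]$ away from the jumps.

Integrate against $dt/t$ and compare with (8). Letting first $\varepsilon\to0$ and then $\eta\to0$ gives the assertion. ∎

For bars born at zero, the bound $\gamma(F)^n\le C\,\#F$ shows that $\mathcal G\le C\mathcal L$. The numbers $e_j=1/(\sqrt j\log j)$ satisfy $\sum e_j^2<\infty$ and $\sum e_j^2\log(1/e_j)=\infty$. So the graded barcode $(\{(0,e_j)\}_{j\ge2},\emptyset)$ has finite $\mathcal L+\mathcal G$ but belongs to no compact planar set. The hypothesis $d\ge3$ in Theorem 5.1 therefore cannot be weakened to $d\ge 2$.

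## 7. Discussion

Theorem 5.1 describes the image of the graded barcode map in every dimension $d\ge3$. In the plane we have described each degree separately and found an obstruction that couples them. We do not claim that the logarithmic factor in this obstruction is optimal, and we have not determined which pairs $(B_0,B_1)$ occur.

Our arguments use neighborhoods in the ambient Euclidean space. It would be interesting to know whether Vietoris–Rips barcodes of compact subsets of $\mathbb R^d$ admit a similar description.
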